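# Linear Relations and Proportional Differences among Gini Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-parameter family introduced by Gini contains the power means and the Lehmer means. Taneja noticed that a few differences of these means are constant multiples of one another. We ask for all linear relations with constant coefficients among the unweighted Gini means of two variables with real parameters. We prove that they are generated by two one-parameter families of identities and finitely many sporadic relations. At least 50 sporadic relations are needed; their exact number is not determined. For the relations stating that two differences are proportional, we give the complete list. As measures on probability distributions, exactly seven pairs of Gini means give a multiple of Hellinger's discrimination, and exactly four give a multiple of the triangular discrimination.

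## 1. Gini Means and Identities among Them

For $a,b>0$ and real $r,s$, the Gini mean [3] is

$$
E_{r,s}(a,b)=\left(\frac{a^r+b^r}{a^s+b^s}\right)^{\frac1{r-s}}\ (r\ne s),\qquad
E_{r,r}(a,b)=\exp\frac{a^r\ln a+b^r\ln b}{a^r+b^r}.
$$

Particular cases are the power mean $B_r=E_{r,0}$, the Lehmer mean $K_r=E_{r,r-1}$, and the harmonic, geometric and arithmetic means $H=K_0$, $G=K_{1/2}$, $A=K_1$. We regard means as functions. It is known [1, 5] that $E_{r,s}=E_{r',s'}$ exactly when $\{r,s\}=\{r',s'\}$ or $r+s=r'+s'=0$.

While comparing differences of such means, Taneja [7] met some coincidences. With the constants corrected, they include

$$
K_2-A=A-H,\qquad E_{1,1/2}-B_{-1/2}=2(A-G)=4(A-B_{1/2}). \tag{1}
$$

He listed similar relations among seven classical means in [8]. The closest general result is due to Baják and Páles [1], who solved the invariance equation for Gini means by computer algebra. As a consequence, they found that the only solutions of $M+M'=2A$ in Gini means are

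$$
K_{1+s}+K_{1-s}=2A. \tag{2}
$$

This explains the first equality in (1). The second also belongs to a family. Put

$$
F_{n,s}=E_{s+1/n,\,s}\quad(n=1,2,\dots),\qquad Q_s=F_{2,s},
$$

so that $F_{1,s}=K_{1+s}$. We have

$$
F_{n,s}(e^t,e^{-t})=\left(\cosh\frac tn+\sinh\frac tn\,\tanh st\right)^n. \tag{3}
$$

The cases $n=1,2$ give (2) and

$$
Q_s-Q_{-s}=K_{1+s}-K_{1-s}, \tag{4}
$$

both sides of (4) being $2\sinh t\tanh st$. Taneja's second equality is the case $s=1/2$.

A *relation* is an identity $\sum c_iM_i=0$ with finitely many distinct Gini means $M_i$ and real constants $c_i$. A mean *occurs* in it if its coefficient is nonzero. Expansion at $t=0$ shows that every relation satisfies

$$
\sum c_i=0,\qquad \sum c_i\,\mu(M_i)=0,\qquad\text{where } \mu(E_{r,s})=r+s. \tag{5}
$$

Our purpose is to find out which other relations exist, with no bound on the number of terms. Theorem 3.1 shows that (2), (4) and finitely many further relations generate them all. Theorem 4.1 lists every coincidence of the kind (1).

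## 2. Singularities of Gini Means

The words *meromorphic* and *entire* refer to the continuation of $t\mapsto M(e^t,e^{-t})$ to $\mathbb C$.

**Lemma 2.1.** *Only the means $F_{n,s}$ can occur in a relation.*

*Proof.* Every Gini mean has a meromorphic logarithmic derivative. Call two nonzero functions with this property *equivalent* if their quotient is meromorphic. By a classical argument, a sum $u_1+\dots+u_k$ of pairwise inequivalent functions cannot vanish: dividing a shortest such sum by $u_1$ and differentiating would give a shorter one. Hence every relation splits into relations within equivalence classes.

For $r\ne0$, the logarithmic derivative of $E_{r,r}$ is $(t\tanh rt)'$. Its poles nearest to $0$ are the double poles $\pm\pi i/(2|r|)$, whose leading coefficients change sign with $r$. The logarithmic derivatives of the remaining Gini means have only simple poles. So $E_{r,r}$ is equivalent to no other Gini mean.

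Each remaining mean other than $G$ has the form $(\cosh pt/\cosh qt)^\alpha$, with $p>q\ge0$ and $|\alpha|=1/|r-s|$. A product $\prod(\cosh p_jt)^{\alpha_j}$ with distinct $p_j>0$ is meromorphic only if all $\alpha_j$ are integers. Indeed, it branches at $\pi i/(2p_j)$ for the largest $p_j$ with $\alpha_j\notin\mathbb Z$. Thus, if $\alpha\notin\mathbb Z$, all Gini means in the class have the same $p$ and $q$. They are distinct powers of one nonconstant function, and so are linearly independent. $\square$

Let $s>0$ and $\theta=\pi/(2ns)$. If $\theta\in\pi\mathbb Z$, then $1\pm1/(ns)$ is an odd integer and $F_{n,\pm s}$ is entire. Otherwise (3) shows that $F_{n,\pm s}$ has a pole of order $n$ at $\pi i/(2s)$. To see when such poles can cancel, we need the following result.

**Lemma 2.2** (Schinzel [6]). *The absolute logarithmic Weil height of a totally real algebraic number other than $0,\pm1$ is at least $\frac12\log\frac{1+\sqrt5}2$.*

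**Lemma 2.3.** *Consider the non-entire means $F_{k,u}$ occurring in a relation. Suppose that $|u|=s$ for at least one of them, and that $|u|/s$ is never an odd integer greater than $1$. Let $n$ be the largest $k$ among those with $|u|=s$. Then:*

*(i) $F_{n,s}$ and $F_{n,-s}$ enter the relation through a multiple of $W=F_{n,s}-(-1)^nF_{n,-s}$.*

*(ii) If $n\ge3$, some $F_{k,\pm s}$ with $k\in\{n-1,n-2\}$ occurs.*

*(iii) If $n\ge3$, then $s<1$, and $s$ is rational with numerator at most $3$.*

*Proof.* Put $t_j=j\pi i/(2s)$. Choose an even integer $q$ divisible by the denominators of all those ratios $u/s$ which are rational. If $j$ is prime to $q$ and $|u|\ne s$, then $ju/s$ is not an odd integer. So only means with $|u|=s$ can have a pole at $t_j$.

Cancellation of the pole of order $n$ at $t_1$ gives (i). By (3), the function $W$ differs from

$$
2n\cosh\frac tn\,\Big(\sinh\frac tn\,\tanh st\Big)^{n-1}
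$$

by a function with poles of order at most $n-3$. For $n\geq3$, it therefore has a pole of order $n-1$ or $n-2$ at $t_1$. This gives (ii).

For (iii), put $k=n-1$ and $\theta'=n\theta/k$. The coefficient of $(t-t_j)^{-k}$ gives

$$
\cos j\theta\,\sin^k j\theta=\kappa\sin^k j\theta'\qquad\text{for all $j$ prime to $q$}, \tag{6}
$$

with $\kappa$ independent of $j$. If $s$ were irrational, it would follow that $\cos k\psi\,\sin^kk\psi=\kappa\sin^kn\psi$ identically in $\psi$. The left side has a simple zero and the right side has none. Hence $s$ is rational.

Enlarge $q$ so that $e^{iq\theta}=e^{iq\theta'}=1$. Suppose that $\cos\theta\ne0$. Then no factor in (6) vanishes, and

$$
\frac{\cos j\theta}{\cos\theta}=\gamma_j^k,\qquad
\gamma_j=\frac{\sin j\theta'\,\sin\theta}{\sin\theta'\,\sin j\theta}.
$$

The number $\gamma_j$ is real and lies in a cyclotomic field, so it is totally real. The numbers $2\cos j\theta$ are the conjugates of the algebraic integer $2\cos\theta$, and lie in $(-2,2)$. So $\gamma_j^k$ has height at most $\log2<\frac32\log\frac{1+\sqrt5}2$.

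If $k\ge3$, Lemma 2.2 gives $\gamma_j=\pm1$ for every $j$. Then $4\cos^2\theta$ is a rational integer. If $k=2$, all $\cos j\theta$ have the same sign. The algebraic integer $2|\cos\theta|-1$ then has all its conjugates in $(-1,1)$, so it is zero.

In all cases $4\cos^2\theta\in\{0,1,2,3\}$, and $4\cos^2\theta\le1$ when $n=3$. Thus $1/(ns)=2\theta/\pi$ has denominator at most $3$, and so has $1/s$. Also $s\le3/n$, with $s\le1/2$ when $n=3$. $\square$

We shall also expand the means at $(a,b)=(y,1)$ for small $y$. For rational $s$, the *level* $L$ of $F_{n,s}$ is the least common multiple of $n$ and the denominator of $s$. The mean $G$ is always written as $F_{1,-1/2}$ and has level $2$. With $x=y^{1/L}$,

$$
F_{n,s}=\left(\frac{1+x^{w}}{1+x^{v}}\right)^n,\qquad m=\frac Ln,\quad v=sL,\quad w=v+m,\quad \gcd(v,m)=1. \tag{7}
$$

The entire means of level $L$ are $B_{1/L}=2^{-L}(1+x)^L$ and, if $L=2N$,

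$$
U_n=F_{n,1/L}=\left(\frac{1+x^{m+1}}{1+x}\right)^n,\qquad
V_n=F_{n,-1/L}=x^n\left(\frac{1+x^{m-1}}{1+x}\right)^n\qquad(n\mid N). \tag{8}
$$

Here $V_N=G$ is omitted unless $L=2$.

## 3. Linear Relations

Fix $L>2$. A *twisted mean* is a function $g(x)=F_{n,s}(\zeta x)$, where $\zeta^L=1$, and $F_{n,s}$ is a mean of level $L$ with $|s|\le3$, written as in (7). We call $n$ its *exponent*.

The next lemma uses the Wronskian method of Brownawell and Masser [2] and Voloch [9]; see also [4]. We estimate the size of the Wronskians on the unit circle rather than their degree.

**Lemma 3.1.** *Twisted means coming from different pairs $(F_{n,s},\zeta)$ are not proportional. In a minimal linearly dependent set of $k$ twisted means, every exponent is at most $64k^2\log(20kL)$.*

*Proof.* We can write

$$
g=Cx^eR^n,\qquad R=\frac{1+(\zeta x)^{|w|}}{1+(\zeta x)^{|v|}},\qquad 0\le e\le L,
$$

where a factor with $v=0$ or $w=0$ is absorbed into $C$. The integers $|v|\le3L$ and $|w|\le4L$ are coprime and distinct. So $R$ is nonconstant, and its zeros and poles in $\mathbb C$ are simple.

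The function $R$ determines $|v|$, $|w|$ and $\zeta$. Indeed, if $vw=0$ then $R=(1+\zeta x)^{\pm1}$, while otherwise $R$ has at least two zeros and poles in total. In the latter case, cross-multiply an equality $R=R'$. An identity $(1+X)(1+Y)=(1+X')(1+Y')$ between nonconstant monomials forces $\{X,Y\}=\{X',Y'\}$, and coprimality then recovers $\zeta$.

At most two means of level $L$ have given $|v|$ and $|w|$, and their exponents differ. This proves the first assertion. It also shows that a minimal dependent set $g_1,\dots,g_k$ has $k\ge3$, and can be numbered so that $n_1$ is the largest exponent and $R_2\ne R_1$.

Let Av denote the average over the automorphisms $\sigma$ of $\mathbb Q(e^{2\pi i/L})$. For a power series $Z$ over this field with $Z(0)=1$, put

$$
\|Z\|=\sup_{j\ge1}\ \operatorname{Av}\big|\sigma([x^j]\log Z)\big|,
$$

where $[x^j]$ extracts a coefficient. We estimate this quantity for $Z=R_1^{n_1}R_2^{-n_2}$ in two ways.

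**1. For the lower bound.** Choose an integer $p$ with $|2n_2/n_1-p|\le1/2$. We have $R_1^2R_2^{-p}\ne1$, since $R_1\neq R_2$, $p\geq0$ and the zeros and poles are simple. The first nonzero coefficient of $\log(R_1^2R_2^{-p})$ is an algebraic integer. The arithmetic–geometric mean inequality therefore gives $\|R_1^2R_2^{-p}\|\ge1$. The series for the logarithm gives $\|R_2\|\le1+\frac12$. Hence

$$
1\le\frac2{n_1}\|Z\|+\frac34,\qquad\text{that is,}\qquad n_1\le8\|Z\|.
$$

**2. For the upper bound.** Put $\partial=x\,d/dx$. By minimality, the maximal minors of the matrix $(\partial^jg_i/g_i)$, with $0\le j\le k-2$ and $1\le i\le k$, are nonzero. Let $\Delta_i$ be the minor omitting $g_i$. By Cramer's rule, $g_1/g_2$ is a constant multiple of $\Delta_1/\Delta_2$.

For each $g_i$ put $T=1/(1+(\zeta x)^{|w|})$ and $T'=1/(1+(\zeta x)^{|v|})$. Then

$$
\frac{\partial g}{g}=e+n|w|(1-T)-n|v|(1-T'),\qquad \partial T=|w|(T^2-T),\qquad \partial T'=|v|(T'^2-T').
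$$

By induction, $\partial^jg/g$ is an integer polynomial in $T,T'$ of degree at most $j$. The absolute values of its coefficients have sum at most $(15L^2+8Lk)^j\le(23kL^2)^j$.

Consequently $\Theta_i=\Delta_i\prod_l(T_lT_l')^{-k}$ is a nonzero polynomial in $x$ with algebraic integer coefficients. On $|x|=1$ all its conjugates satisfy

$$
|\Theta_i^\sigma|\le4^{k^2}k!\,(23kL^2)^{k^2/2}\le\Omega:=(20kL)^{k^2}.
$$

Let $\int$ denote the mean value on the unit circle. The leading coefficient of $\Theta_i$ has norm of modulus at least $1$, so Jensen's formula gives $\operatorname{Av}\int\log|\Theta_i^\sigma|\ge0$. It follows that

$$
\operatorname{Av}\int\big|\log|\Theta_i^\sigma|\big|\le2\log\Omega.
$$

Now $Z$ is a monomial times $\Theta_1/\Theta_2$. So on the circle $\log|Z^\sigma|$ differs from $\log|\Theta_1^\sigma|-\log|\Theta_2^\sigma|$ by a constant. For $j\ge1$, its $j$-th Fourier coefficient is $\frac12[x^j]\log Z^\sigma$. Thus $\|Z\|\le8\log\Omega$, and part 1 gives $n_1\le64\log\Omega$. $\square$

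**Theorem 3.1.** *There is a finite set $\mathcal E$ of Gini means with rational parameters such that every relation is a linear combination of identities (2), identities (4) and a relation among members of $\mathcal E$. The space of all relations modulo (2) and (4) has finite dimension, and this dimension is at least $50$.*

*Proof.* Call $F_{n,s}$ *reduced* if $n\ge3$ or $s\le0$. The identities (2) and (4) express each $K_{1+s}$ and $Q_s$ with $s>0$ through reduced means, and give no relation among the reduced means themselves. By Lemma 2.1, the quotient space in the theorem is therefore the space of relations among reduced means. We fix a nonzero relation of this kind and bound its parameters.

**1. For the numerators.** Call $s$ *admissible* if it is rational with numerator of modulus at most $3$. Every entire mean has admissible $s$, and an odd multiple of an inadmissible number is inadmissible. If inadmissible values occurred, Lemma 2.3 would apply to the one of largest modulus. Part (i) would give $n\ge3$, since the means are reduced, and part (iii) would give a contradiction.

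So every $s$ is admissible, and $|v|\le3n$ in (7). At most $7\tau(L)^2$ means of level $L$ have admissible $s$, where $\tau$ counts divisors. It remains to bound the largest level $L$ in the relation. We may assume $L>2$.

**2. For the exponents at level $L$.** Let $\Psi(x)$ be the sum of the terms of level $L$. Means of lower level contain no power $x^j$ with $j$ prime to $L$, so neither does $\Psi$.

For each prime $p\mid L$ put $\zeta_p=e^{2\pi i/p}$, and for a set $S$ of such primes put $\zeta_S=\prod_{p\in S}\zeta_p$. The operator

$$
(\Pi f)(x)=\sum_S(-1)^{|S|}f(\zeta_Sx)
$$

multiplies $x^j$ by $\prod_{p\mid L}(1-\zeta_p^j)$. Hence $\Pi\Psi=0$. This is a linear dependence among at most $k=7\tau(L)^3$ twisted means, each of which belongs to a minimal dependent subset. By Lemma 3.1, every exponent at level $L$ is at most

$$
\Lambda=64k^2\log(20kL).
$$

**3. For the level.** We claim that

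$$
L\le3k\Lambda^4. \tag{9}
$$

Suppose not. Expand each mean of level $L$ as

$$
F_{n,s}=\sum_{l=0}^n\binom nl\,x^{lL/n}\,\frac{x^{lv}}{(1+x^v)^n},
$$

and collect equal values of $\rho=l/n$. This gives $\Psi=\sum_\rho x^{\rho L}\psi_\rho$, with $\psi_\rho$ rational and bounded at $0$ and $\infty$.

Let $D$ be the product of the polynomials $(1+(\zeta_Sx)^{|v|})^n$ over all the twisted means in $\Pi\Psi$. Then $D\cdot\Pi(x^{\rho L}\psi_\rho)$ is $x^{\rho L}$ times a polynomial of degree at most $3k\Lambda^2$. Distinct numbers $\rho L$ differ by at least $L/\Lambda^2>3k\Lambda^2$. Therefore $\Pi(x^{\rho L}\psi_\rho)=0$ for each $\rho$ separately.

Take the largest exponent $n$ at level $L$, and $\rho=1/n$. We obtain

$$
\Pi(x^m\psi)=0,\qquad \psi=\sum_vc_v\frac{x^v}{(1+x^v)^n},
$$

where the $c_v$ are the coefficients of the means of level $L$ and exponent $n$. Since $m>1$ and $\gcd(v,m)=1$, no $v$ is zero. Let $\nu$ be the largest $|v|$, and put $X=x^\nu$. The terms with $|v|=\nu$ add up to

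$$
\psi^*=\frac{c_\nu X+c_{-\nu}X^{n-1}}{(1+X)^n}.
$$

This function has a pole at $X=-1$. Indeed, for $n\ge3$ the numerator has at most a simple zero there, and for $n\le2$ we have $c_\nu=0$. The poles of $\psi-\psi^*$ are roots of unity of even order less than $2\nu$.

Choose a root of unity $\xi$ of order $2\nu$ whose $p$-primary component is $\zeta_p$ for every odd prime $p\mid L$ dividing $\nu$ exactly once. If all primes of $S$ divide $\nu$, then $\zeta_S\xi$ has order $2\nu$. Otherwise its order is odd or exceeds $2\nu$, and it is not a pole of $\psi$. So $\Pi(x^m\psi)$ has the same principal part at $\xi$ as

$$
x^m\psi^*(x)\prod_{p\mid\gcd(L,\nu)}(1-\zeta_p^m).
$$

The product is nonzero because $\gcd(\nu,m)=1$. This contradiction proves (9).

Since $\tau(L)=O(L^\varepsilon)$ for every $\varepsilon>0$, only finitely many $L$ satisfy (9). Together with part 1, this proves the finiteness assertions.

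**4. For the lower bound.** Consider the entire means whose level divides $72$, $96$ or $120$. There are five odd levels, with one mean each. There are 19 even levels $2N$; for 14 of them $N$ is even, and $\sum\tau(N)=99$. By (8), the number of means is $5+2\cdot99+1=204$. Of these, $19+14$ are not reduced, which leaves $171$.

All these means are combinations of the functions $y^\rho+y^{1-\rho}$, where $0\le\rho\le1/2$ and the denominator of $\rho$ divides $72$, $96$ or $120$. There are $121$ such functions. Hence there are at least $50$ independent relations among reduced means. $\square$

**Remark 3.1.** Three examples of relations that do not follow from (2) and (4) are

$$
A+G=2B_{1/2},\qquad K_{5/4}+4B_{1/4}=5B_{1/2},\qquad E_{1/2,1/6}+3K_{5/6}+4G=8B_{1/3}.
$$

The bound (9) is effective, but far too large for an enumeration. We do not know whether the dimension is exactly $50$.

## 4. Proportional Differences of Means

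A *pair* is an unordered pair of distinct Gini means.

**Theorem 4.1.** *Two different pairs have proportional differences if and only if both appear in the same one of the following lines, for some $s>0$ and $u\notin\{0,s,-s\}$:*

*(i) $K_{1+s}-K_{1-s}=2(K_{1+s}-A)=2(A-K_{1-s})=Q_s-Q_{-s}$. For $s=\frac12$ this line continues with $=4(A-B_{1/2})=4(B_{1/2}-G)=\frac43(K_{3/2}-B_{1/2})$.*

*(ii) $K_{1+s}-Q_s=K_{1-s}-Q_{-s}$.*

*(iii) $K_{1+s}-K_{1+u}=K_{1-u}-K_{1-s}$.*

*(iv) $K_{3/4}-G=K_{3/2}-K_{5/4}=K_{5/4}-Q_{1/4}=\frac12(K_{3/2}-Q_{1/4})$.*

*(v) $K_{5/4}-B_{1/2}=4(B_{1/2}-B_{1/4})=\frac45(K_{5/4}-B_{1/4})$.*

*(vi) $Q_{1/4}-A=2(B_{1/2}-K_{3/4})$.*

*Proof.* The identities follow from (2), (4) and the table in part 6. Conversely, consider a relation

$$
M_1-M_2=c(M_3-M_4) \tag{10}
$$

between different pairs. It involves three or four means. If it involves three, any one of them can be taken as the common term $M_2=M_4$. Parts 1–5 show that (10) can be rearranged into one of these forms:

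- **(α)** $K_{1+s}+K_{1-s}=M+M'$, with $s>0$ and possibly $M=M'$;
- **(β)** $Q_s-Q_{-s}=c'(M-M')$, with $s>0$ and four distinct means;
- **(γ)** a relation among the eight entire means of levels $1$, $2$ and $4$.

**1. For relations containing a non-entire mean.** Apply Lemma 2.3 to the largest possible $s$. By (5) and the shape of (10), the relation reads

$$
W=M+M'\quad(n\text{ odd}),\qquad M'=M-\kappa W,\ \ \kappa\ne0\quad(n\text{ even}),
$$

where $M$ and $M'$ differ from $F_{n,\pm s}$. For $n=1$ this is (α), and for $n=2$ it is (β).

Let $n\ge3$. Then $s<1$, and we may take $M=F_{k,\pm s}$ with $k\in\{n-1,n-2\}$. For $\sigma>0$ and $y\to0$,

$$
F_{l,\sigma}=1-ly^\sigma+\cdots,\qquad F_{l,0}=2^{-l}(1+ly^{1/l}+\cdots).
$$

Also $F_{l,-\sigma}\sim y^{l\sigma}$ if $l\sigma<1$, and $F_{l,-\sigma}=O(y)$ otherwise. In particular $W=1-ny^s+o(y^s)$.

Let $n$ be odd. If $M=F_{k,s}$, then $M'$ is negative for small $y$. If $M=F_{k,-s}$ with $k\ge2$, then $M'=F_{n,s}$, which is excluded. If $M=F_{1,-s}$, then $n=3$ and $M'=F_{4,s}$, and (5) gives $\frac23=\frac54$.

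Let $n$ be even, so that $k\ge2$. If $M=F_{k,-s}$, we again get $M'=F_{n,s}$. So $M=F_{k,s}$, and

$$
M'=(1-\kappa)+(\kappa n-k)y^s+o(y^s),\qquad \mu(M')=\frac1k+2s-4\kappa s.
$$

There are two possibilities for $M'$.

*(a) $M'=F_{l,0}$.* Then $\kappa=1-2^{-l}\ge\frac12$, and the value of $\mu$ gives $l\ge k$. The coefficient of $y^s$ is $0$ or $l2^{-l}$. So $(n-k)(2^l-1)$ equals $k$ or $k+l$. Both are impossible for $2\le k\le l$.

*(b) $M'=F_{l,-\sigma}$.* Then $\kappa=1$, $k=n-1$ and $\sigma=s/l$. The value of $\mu$ gives $(1-2s)/l=1/k-2s$, which forces $s<\frac12$ and $l\ge n$. Thus $M'=y^s-ly^{s+s/l}+\cdots$, whereas $M-W=y^s+O(y^{2s}+y^{s+1/n})$. This is a contradiction.

**Notation for parts 2–5.** From now on all the means are entire. According to (8), each is of type $U$, of type $V$, or a power mean. Let $L$ be the largest level and $x=y^{1/L}$.

The coefficients of $U_n$ in degrees $0,\dots,L$, and those of $V_n$ in degrees $n,\dots,L-n$, are nonzero and alternate in sign. So every entire mean contains a power of $y$ whose exponent has its level as exact denominator. For $V_n$ with $L>2$, use $x^{N-1}$ or $x^{N-2}$. It follows that the level of each mean in a relation divides the level of another one.

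In particular $L=2N$ is even, and $L\le4$ gives (γ). Assume $N\ge3$. A mean of level $L'$ can contain an integral power $x^j$ only if $L/\gcd(L,L')$ divides $j$.

Write $U_n=\sum(-1)^ju_j(n)x^j$, and let $\delta$ be Kronecker's symbol. We have

$$
u_1=n,\quad u_2=\binom{n+1}2,\quad u_3=\binom{n+2}3-N\delta_{n,N},\quad u_4=\binom{n+3}4-N^2\delta_{n,N}. \tag{11}
$$

Since a proper divisor of $N$ is at most $N-2$, these formulas show that $u_j(n)/n$ increases strictly on the divisors of $N$ for $j=2,3,4$. Also

$$
[x^j]V_n=(-1)^{j-n}\left(\binom{j-1}{n-1}-n\,\delta_{j,\,n+m-1}\right)\qquad(1\le j\le n+m-1). \tag{12}
$$

The letters $a,b,e$ now denote divisors of $N$.

**2. For relations containing $B_{1/L}$.** Suppose that some level $L'$ does not divide $L$. Then two means have level $L$, two have level $L'$, and $L/\gcd(L,L')\ge3$. The two means of level $L$ must have proportional coefficients at $x$ and $x^2$. This is impossible, since only $B_{1/L}$ has two nonzero coefficients of the same sign there.

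So all levels divide $L$. Take $M_1=B_{1/L}$ in (10), with $M_3,M_4\ne B_{1/L}$, and compare the quotient $-[x^1]/[x^0]$ on the two sides. Below, $0\le\nu\le N$ and $1\le k\le N$ are integers.

On the right, the quotient is an integer in $[0,N+1]$, or $\nu2^k/(2^k-1)$, or $2^k$. So it lies in $\{0\}\cup[1,2^N]$ and has denominator at most $2^N-1$. On the left it is

$$
2^L-L,\qquad -L,\qquad \frac{L}{2^{L-k}-1},\qquad\text{or}\qquad \nu+\frac{L+\nu}{2^L-1},
$$

according as $M_2$ is $V_1$, another mean of type $V$, $B_{1/k}$, or of type $U$. The first three values lie outside $\{0\}\cup[1,2^N]$. The last has a positive fractional part less than $1/(2^N-1)$, unless $N=\nu=3$. In that case it is $22/7$, which is not a possible value on the right. Hence $B_{1/L}$ does not occur.

**3. For exactly two means of level $L$.** Let $\Phi$ be the sum of their terms. It is a combination of at most two means of lower level. So there are primes $p,q$ dividing $L$ such that each exponent in $\Phi$ is a multiple of $p$ or $q$. In particular $[x^1]\Phi=0$. Up to a factor, two cases remain.

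*(a) $\Phi=U_a/a-U_b/b$ with $a>b$, or $\Phi=U_a/a+V_1$.* In the second form put $b=1$. If $a=1$ we have (α). Otherwise the coefficients of $x^2,x^3,x^4$ have signs $+,-,+$. One lower mean supplies $x^3$ and contains neither $x^2$ nor $x^4$. The other has level $N$ and supplies both, with the same sign, so it is $B_{1/N}$. By (10), its coefficient has modulus $1/a$ or $1/b$. Thus $\frac12\le\frac{a-b}2=[x^2]\Phi\le N2^{-N}$, which is false.

*(b) $\Phi=V_a-\kappa V_b$ with $2\le a<b$.* Here $L/a\ge6$. Suppose that $b-a+L/b\ge7$. By (12), the quotient $|[x^j]V_b|/|[x^j]V_a|$ vanishes for $a\le j<b$ and increases strictly for $b\le j\le a+5$. So at most one of the coefficients of $x^a,\dots,x^{a+5}$ in $\Phi$ is zero. But at least two of any six consecutive integers are prime to $pq$.

The remaining triples $(a,b,L)$ are $(2,4,16)$, $(4,6,24)$ and $(2,3,12)$. In the first two, $\Phi$ contains $x^{a+1}$, and $a+1$ is prime to $L$. In the third, $[x^5]\Phi=0$ gives $\Phi=x^2-\frac43x^3+x^4+\cdots$. As in (a), the terms $x^2$ and $x^4$ must come from $B_{1/6}$. Their coefficients there are in the ratio $6:15$, a contradiction.

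In parts 4 and 5 at least three means have level $L$. We take them to be $M_1,M_2,M_3$, and denote the level of $M_4$ by $L/d$, where $d$ is an integer.

**4. For $M_4=B_{1/k}$.** Here $d\ge2$. The right side of (10) has a nonzero constant term, so we may take the left side to be $U_a-V_b$.

If $M_3=V_e$, the constant terms give $(1+x^d)^k=U_a-V_b+2^kV_e$. The coefficient of $x$ gives $e=1$ and $a=2^k$, whence $d\ge2a/k>2$. The coefficient of $x^2$ then gives $\binom a2=\delta_{b,2}$. So $a=b=2$.

If $M_3=U_e$, then $(1+x^d)^k=2^kU_e-(2^k-1)(U_a-V_b)$. The coefficient of $x$ gives $2^ke=(2^k-1)(a+\delta_{b,1})$. Since $e\ne a$, this implies $e<a$. The coefficient of $x^2$ is nonnegative, that is,

$$
\tfrac12(a+\delta_{b,1})(e+1)-\tfrac12a(a+1)-\delta_{b,1}+\delta_{b,2}\ge0.
$$

This again forces $a=b=2$. In both cases we have (β).

**5. For relations without power means.** If $M_1$ and $M_2$ are of different types, then so are $M_3$ and $M_4$, and $c=\pm1$. So we can rearrange (10) to make each side a difference of two means of one type.

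*(a) Both sides of type $V$.* The $V_n$ vanish to distinct orders at $x=0$. So $d\ge2$, and $M_4$ cancels the first term of the $V_n$ with least index. We may take this mean to be $M_3=V_e$. Then $M_4=x^e(1-\frac edx^d+\cdots)$, and

$$
V_e-M_4=-ex^{e+1}\Big(1-\frac{e+1+\delta_{d,2}}2\,x+\cdots\Big).
$$

For $a<b$ we have $V_a-V_b=x^a(1-(a+\delta_{b,a+1})x+\cdots)$. Thus $a=e+1\le(e+2)/2$, which is false.

*(b) Left side $U_a-U_b$, right side of type $V$.* The right side must be a multiple of $V_1-M$, with $M$ of type $V$. The quotient $-[x^2]/[x^1]$ is at most $2$ on the right and equals $(a+b+1)/2$ on the left. So $U_1-U_2=V_1-M$. By (4), $M=V_2$, and we have (β).

*(c) Left side of type $V$, right side of type $U$.* By (b) we may assume $d\ge2$. The coefficient of $x$ gives $M_4=U_e+e(V_1-V_b)$ with $b\geq2$. Since $[x^2]M_4\le0$, either $e=1$, or $b=2$ and $e\in\{2,3\}$. If $e=1$, then $M_4+V_b=2A$, with only one term of level $L$. If $e=2$, then $M_4=1-x^2+2x^3+\cdots$. If $e=3$, then $M_4=1-x^3+3x^4+\cdots$. Neither is a polynomial in $x^d$.

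*(d) Both sides of type $U$, with $d=1$.* The coefficients of $1,x,x^2$ show that three of the $U_n$ are independent. They also show that a relation among four has coefficients proportional to $1/\prod_{l\ne i}(n_i-n_l)$. By (11), the coefficient of $x^3$ then requires one index to be $N$, and the other three to satisfy $\prod(N-n_l)=6N$. But three distinct proper divisors give $N\ge6$ and $\prod(N-n_l)\ge N^3/4>6N$.

*(e) Both sides of type $U$, with $d\ge2$.* The coefficient of $x$ gives

$$
M_4=U_e-\frac e{a-b}(U_a-U_b),\qquad a>b,\qquad [x^2]M_4=\frac{e(e-a-b)}2.
$$

If $d\ge3$, then $e=a+b$, and $e\ne N$ because $a\nmid e$. The coefficients of $x^3$ and $x^4$ are $-abe/6$ and $abe(e+3)/12$. Both are nonzero, which is impossible.

If $d=2$, then $M_4=F_{k,1/N}$ with $k=e(a+b-e)/2$. By (5),

$$
\frac1k=\frac1e-\frac1N+\frac e{ab}\ge\frac e{ab},\qquad\text{so}\qquad 0<e^2(a+b-e)\le2ab.
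$$

From $[x^3]M_4=0$ we get $u_3(e)/e=(u_3(a)-u_3(b))/(a-b)>u_3(a)/a$, so $e>a$. Hence $e=a+b-1$ and $b\ge2$. But then $e^2-2ab=(a-1)^2+(b-1)^2-1>0$, a contradiction.

**6. For the form (γ).** At $(e^t,e^{-t})$, each of the eight means equals $1+X(\cosh t-1)+Y(\cosh\frac t2-1)$, with the following coordinates:

| | $G$ | $B_{1/2}$ | $A$ | $K_{3/2}$ | $K_{3/4}$ | $K_{5/4}$ | $Q_{1/4}$ | $B_{1/4}$ |
|---|---|---|---|---|---|---|---|---|
| $X$ | $0$ | $1/2$ | $1$ | $2$ | $0$ | $2$ | $2$ | $1/8$ |
| $Y$ | $0$ | $0$ | $0$ | $0$ | $2$ | $-2$ | $-4$ | $1/2$ |

Proportional differences correspond to parallel segments. Recall that $Q_{-1/4}=G$. Among the 28 segments, the repeated slopes are:

| Slope | $0$ | $-2$ | $-1$ | $\infty$ | $-4/3$ | $-4$ |
|---|---|---|---|---|---|---|
| Segments | 6 | 4 | 2 | 4 | 3 | 2 |
| Line | (i), $s=\frac12$ | (i), $s=\frac14$ | (iii) | (iv) | (v) | (vi) |

The other seven slopes are $4,-\frac4{15},-\frac47,-\frac{12}5,-\frac83,-3,-12$.

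**7. For the forms (α) and (β).** A relation (α) with $M=M'$ is (2). Together with part 6, this determines all three-term relations. If $M\ne M'$ in (α), then $M+M'=2A$ is a three-term relation. Hence $\{M,M'\}=\{K_{1+u},K_{1-u}\}$, and the resulting pairs are those of (iii).

In (β), the difference $M-M'$ is proportional to $K_{1+s}-A$. We claim that $\{M,M'\}$ appears in (i) for this $s$. If the two pairs meet, this follows from the three-term relations. Otherwise we have a new four-term relation (10) containing $A$, which cannot be of the form (α). If it is of the form (γ), the claim follows from part 6. If it is of the form (β), then $\{M,M'\}=\{Q_u,Q_{-u}\}$ with $\tanh ut$ proportional to $\tanh st$, so $|u|=s$. This proves the claim.

Finally, the four means in (β) can be paired in a second way only when $c'=\pm1$. By (i), this happens only for $\{M,M'\}=\{K_{1+s},K_{1-s}\}$, and it gives (ii). $\square$

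## 5. Connections with Divergence Measures

Let $\Gamma_n$, $n\ge2$, be the set of probability distributions on $n$ points with positive entries. For $P,P'\in\Gamma_n$ and distinct Gini means $M,M'$, put

$$
D_{MM'}(P\|P')=\sum_{i=1}^n\big(M(p_i,p_i')-M'(p_i,p_i')\big).
$$

As in [7], Hellinger's discrimination is $h=D_{AG}$ and the triangular discrimination is $\Delta=2D_{AH}$.

**Theorem 5.1.** *Fix $n\ge2$. Two different pairs give proportional measures on $\Gamma_n\times\Gamma_n$ exactly in the cases of Theorem 4.1. In particular:*

*(i) Exactly seven pairs give a multiple of $h$. They are $\{E_{1,1/2},B_{-1/2}\}$ and the six pairs from $\{G,B_{1/2},A,K_{3/2}\}$.*

*(ii) Exactly four pairs give a multiple of $\Delta$. They are $\{E_{3/2,1},E_{-1/2,-1}\}$ and the three pairs from $\{H,A,K_2\}$.*

*Proof.* Proportional differences give proportional measures. Conversely, let $P'$ be obtained from $P$ by exchanging $p_1$ and $p_2$. Then $D_{MM'}(P\|P')=2(M-M')(p_1,p_2)$. The ratio $p_1/p_2$ is arbitrary and the means are homogeneous, so proportional measures give proportional differences.

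The pairs $\{A,G\}$ and $\{A,H\}$ appear only in line (i) of Theorem 4.1, with $s=\frac12$ and $s=1$ respectively. This gives the two lists. $\square$
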